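# FULLY SEQUENTIAL PAC SELECTION WITH PAIR-SPECIFIC ENDING POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhong and Hong (2018) gave a fully sequential procedure that, under unknown variances and common random numbers, selects one of $k$ alternatives within $\delta$ of the best with probability at least $1-\alpha$. All of its pairwise comparisons share one ending point, which is set by the noisiest pair. We show that each pair can have its own. For jointly normal outputs with unknown covariances and a suitable first stage of order $\log(k/\alpha)$, our procedure keeps the guarantee and ends each comparison within $1+O(S_{ij}^2\log k\,\log(k/\alpha)/\delta^2)$ further rounds, where $S_{ij}^2$ is the sample variance of that pair's difference. In the worst case over covariances, no elimination procedure improves the coefficient of the variance by more than a constant factor when $\alpha\le(2k)^{-2}$, or by more than $O(\log\log k)$ when $\alpha\le1/4$ and $k$ is large. For known nested covariances, with $k$ a power of two and $\alpha\to0$, the best coefficient is exactly $\log_2k$ times Paulson's.

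## 1 INTRODUCTION

Ranking and selection (R&S) uses simulation to choose the alternative with the largest mean. Classical frequentist procedures follow the indifference-zone (IZ) formulation of Bechhofer (1954), which promises a correct selection only if the best mean leads by at least $\delta$. With many alternatives such a lead is unlikely. Ni et al. (2017) and Ma and Henderson (2017) therefore ask for a selection within $\delta$ of the best under every configuration of the means. This is the *probably approximately correct* (PAC) guarantee; see Eckman and Henderson (2021) for a review.

For independent alternatives, the cost of this guarantee is well studied. Degenne and Koolen (2019), Garivier and Kaufmann (2021), and Jourdan et al. (2023) give procedures whose expected sample sizes are optimal to first order as $\alpha\to0$, and Poiani et al. (2025) give finite-confidence bounds. For selecting the exact best, Aronow et al. (2026) determine the instance-wise cost up to constants. None of these results uses common random numbers (CRNs).

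Under CRNs, the difficulty of comparing $i$ with $j$ is governed by the variance $\sigma_{ij}^2$ of their difference, which may vary enormously across pairs. The IZ procedure of Kim and Nelson (2001), which builds on Paulson (1964), exploits this by ending each comparison at a time proportional to its own estimated variance. The two-stage procedures of Nelson and Matejcik (1995) use one sample size for all alternatives. The tournaments of Zhong and Hong (2022) allow CRNs within a match, but do not form the matches from the covariances. Saad et al. (2023) adapt to the pairwise variances, but seek the exact best, so their bounds diverge as the two largest means approach each other.

The closest work is Zhong and Hong (2018). Their Theorem 3 gives the PAC guarantee under unknown variances and CRNs, at the cost of ending all comparisons at the time required by the noisiest pair. They observe that pair-specific ending points would be preferable. They also identify the obstacle: the best alternative may then be eliminated by a slightly worse one, which may be eliminated in turn.

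In this paper we remove this restriction for jointly normal outputs and determine the price. We let the best alternative be eliminated, but give each survivor a bonus that grows with the logarithm of the number of alternatives it represents. The accumulated loss is then controlled if Paulson's ending points are multiplied by a factor of order $\log k$. In the worst case over covariances, this order is necessary for every elimination procedure when $\alpha\le(2k)^{-2}$. It is necessary up to a factor of order $\log\log k$ when $\alpha\le 1/4$ and $k$ is large. To our knowledge, both the procedures and the lower bounds are new.

Several ingredients come from elsewhere. Weighting by size is the union-by-size rule for set merging (see Tarjan 1975), and Assadi and Wang (2020) favor the incumbent in streaming selection. Telescoping ratios of ball sizes are used in metric embeddings by Fakcharoenphol et al. (2004). Our lower bound hides a path in a tree, as in the detection problem of Arias-Castro et al. (2008).

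Section 2 develops the idea for known variances and states the lower bounds. Section 3 treats unknown and unequal variances and contains the main result, Theorem 3. Section 4 compares total sample sizes, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 2 PROCEDURE FOR KNOWN VARIANCES

Let $\mathbb K=\{1,\dots,k\}$ with $k\ge2$, and let $\alpha\in(0,1)$ and $\delta>0$. Logarithms are natural unless a base is shown. We use the usual model for CRNs throughout.

**Assumption 1** (Jointly Normal Observations) The vectors $(X_{1,\ell},\dots,X_{k,\ell})$, $\ell=1,2,\dots$, are i.i.d. normal with unknown mean vector $\mu$ and covariance matrix $\Sigma$.

Write $\bar X_i(t)$ for the average of the first $t$ observations of $i$, and $\sigma_{ij}^2=\mathrm{Var}(X_{i,\ell}-X_{j,\ell})$. Unless stated otherwise, alternative $k$ has the largest mean. A procedure that selects $I$ is *$(\delta,\alpha)$-PAC* if, for every $\mu$,

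$$\mathbb P\Big(\max_i\mu_i-\mu_I\le\delta\Big)\ge1-\alpha .$$

An *elimination procedure* observes $X_{i,t}$ in round $t$ for every $i$ in a set $\mathbb I$ of survivors. After each round it may remove survivors permanently, using the data so far and independent randomization. It stops when one survivor remains and selects it. If $N_i$ is the number of observations of $i$, the comparison of $i$ and $j$ ends at

$$T_{ij}=\min\{N_i,N_j\}.$$

In this section $\Sigma$ is known and $\sigma_{ij}>0$ for $i\ne j$. The numbers $\sigma_{ij}$ then form a metric. We call $\Sigma$ *nested* if $\sigma_{ij}\le\max\{\sigma_{il},\sigma_{lj}\}$ for all $i,j,l$. This describes alternatives that form families and subfamilies, with closer relatives sharing more of their noise.

### 2.1 Ending Points of Existing Procedures

Paulson's procedure gives each pair a triangular continuation region. With the slope that closes the triangle earliest,

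$$T_{ij}\le\left\lceil 2\log\Big(\frac{k-1}{\alpha}\Big)\frac{\sigma_{ij}^2}{\delta^2}\right\rceil. \tag{1}$$

Under the IZ assumption this suffices, because the best alternative wins all its comparisons with probability at least $1-\alpha$.

Without that assumption, the best alternative may lose an early comparison to a close relative. The relative may later lose to a more distant one, and so on. Each loss is small, but the losses add up. Zhong and Hong (2018) prevent such chains by opening the triangles and, in effect, replacing $\sigma_{ij}^2$ in (1) by $\max_{l,l'}\sigma_{ll'}^2$. We allow the chains and bound their total loss.

### 2.2 Procedure 1

Each survivor $i$ carries a weight $w_i$. At certain rounds, called checkpoints, it also receives a score.

To *thin the survivors at radius $r$*, visit them in decreasing order of score, breaking ties by index. Retain the visited alternative $j$ unless an already retained alternative lies within distance $r$ of it. In that case eliminate $j$ and add $w_j$ to the weight of the first such alternative, called the *successor* of $j$. Scores are not recomputed during the pass.

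After thinning, the survivors are more than $r$ apart. Every successor is retained, and its score is at least that of the alternative it replaces.

**Procedure 1** (Normal Observations with Known Covariances)

**Input:** Choose $\alpha$ and $\delta$. Set $H=\log_2k$ and
$$K_1=2H\,[\log(1/\alpha)+4H\log(2k)].$$

**Initialization:** If $\Sigma$ is nested, let $r_1<r_2<\cdots$ be the distinct values of $\sigma_{ij}$, $i\neq j$, and set $\chi=1$. Otherwise let $r_s=2^{s-1}\min_{i\ne j}\sigma_{ij}$ and set $\chi=3$. Set $t_s=\lceil\chi K_1r_s^2/\delta^2\rceil$, $\mathbb I=\mathbb K$, $w_i=1$ for all $i$, and $s=1$.

**Checkpoint:** Sample the survivors through round $t_s$. Give survivor $i$ the score
$$\bar X_i(t_s)+\frac{\delta}{4H}\log_2w_i ,$$
and thin at radius $r_s$ in the metric $\sigma_{ij}$.

**Stopping Rule:** If $|\mathbb I|=1$, select the survivor. Otherwise increase $s$ by one and return to **Checkpoint**.

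The bonus separates two kinds of replacement. When an alternative loses to one of comparable or larger weight, the weight grows by a constant factor, which can happen only $O(\log k)$ times along a chain. A much lighter alternative can win only with a clearly larger sample mean, which offsets the sampling error of that step.

**Theorem 1** Suppose Assumption 1 holds, $\Sigma$ is known, and $\sigma_{ij}>0$ for $i\ne j$. Then Procedure 1 is $(\delta,\alpha)$-PAC, and on every sample path
$$T_{ij}\le\lceil12K_1\sigma_{ij}^2/\delta^2\rceil\qquad\text{for all } i\ne j.$$
If $\Sigma$ is nested, the factor 12 can be replaced by 1.

### 2.3 Asymptotic Efficiency

We now bound the ending points of all elimination procedures from below. To cover procedures that estimate variances, we allow an additive constant and require the ending points to hold only with probability one half.

Fix $k,\alpha,\delta$. Call $K\ge0$ *attainable* if there is a constant $n\geq 0$ with the following property. For every nested $\Sigma$, some $(\delta,\alpha)$-PAC elimination procedure, which may depend on $\Sigma$, satisfies

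$$\mathbb P_{\mu=0}\big(T_{ij}\le n+K\sigma_{ij}^2/\delta^2\ \text{ for all } i\ne j\big)\ge\tfrac12. \tag{2}$$

Let $z_p$ be the upper $p$-quantile of the standard normal distribution, and let $x_+=\max\{x,0\}$.

**Theorem 2** Suppose $K$ is attainable.

(a) For all $k\ge2$ and $\alpha\in(0,1)$,
$$K\ge\lfloor\log_2k\rfloor\,\big(z_\alpha-z_{1/(2k)}\big)_+^2 .$$

(b) There is an absolute constant $k_0$ such that, for $k\ge k_0$ and $\alpha\le1/4$,
$$K\ge\frac{(\log k)^2}{25\log\log k}.$$

Theorem 1 shows that $K_1$ is attainable. Since $z_\alpha^2\sim2\log(1/\alpha)$ as $\alpha\to0$, part (a) gives the exact leading constant.

**Corollary 1** Fix $k$, a power of two. As $\alpha\to0$, the infimum of the attainable values of $K$ is
$$(2+o(1))\,\log_2k\,\log(1/\alpha).$$

This is $\log_2k$ times the coefficient in (1). In particular, for $k\ge4$ and sufficiently small $\alpha$, Theorem 2(a) shows that no choice of boundaries can provide the PAC guarantee for all covariances while keeping Paulson's ending points.

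## 3 PROCEDURE FOR UNKNOWN AND UNEQUAL VARIANCES

We now let $\Sigma$ be arbitrary and unknown, and we add screening in every round. We also improve the dependence on $k$: for fixed $\alpha$, the coefficient $K_1$ has order $(\log k)^3$, and we reduce this to $(\log k)^2$.

### 3.1 Procedure 2

Let $S_{ij}^2$ be the sample variance of $X_{i,\ell}-X_{j,\ell}$ over a first stage of $n_0$ rounds. The numbers $S_{ij}$ are scaled Euclidean distances between the centered first-stage samples, so they satisfy the triangle inequality. Define the balls

$$B(i,r)=\{l\in\mathbb K:S_{il}\le r\}.$$

They include eliminated alternatives and do not change after the first stage.

The checkpoints differ from those of Procedure 1 in two ways. Each uses only the observations taken since the previous checkpoint. Each also resets the weights from a family of disjoint balls, so that a survivor weighs at least as much as the neighborhood of any alternative it has just replaced.

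**Procedure 2** (Normal Observations with Unknown Covariances)

**Input:** Choose $\alpha$, $\delta$, $n_0\ge2$, and $\lambda,\eta>0$ with $\lambda+\eta<\delta$.

**Initialization:** Observe all alternatives for $n_0$ rounds and compute the $S_{ij}$. Set
$$f=n_0-1,\qquad \alpha'=\frac{\alpha}{3k(k-1)},\qquad \Lambda=\log\frac{3k}{\alpha},\qquad h^2=\frac{f\,[(\alpha')^{-2/f}-1]}{4(\delta-\lambda-\eta)} .$$
Define $\kappa$ by $\mathbb P(\chi_f^2\le f/\kappa)=\alpha'$, where $\chi^2_f$ is chi-squared with $f$ degrees of freedom. Set $t_{-1}=n_0$ and, for $s\ge0$,
$$r_s=\frac{12^s\,\eta}{25\sqrt{\kappa\Lambda\log k}},\qquad t_s=t_{s-1}+144^s .$$
Set $\mathbb I=\mathbb K$, $w_i=1$ for all $i$, and $t=n_0$.

**Screening:** Simultaneously remove every $j\in\mathbb I$ for which some $i\in\mathbb I$ satisfies
$$t\,(\bar X_i(t)-\bar X_j(t))>h^2S_{ij}^2+(\delta-\lambda)t .$$

**Checkpoint:** If $t=t_s$ for some $s\ge0$, carry out the following steps.

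1. Let $Y_i$ be the average of $X_{i,\ell}$ over $t_{s-1}<\ell\le t_s$. Give survivor $i$ the score $Y_i+\eta\log w_i/(7\log k)$. The scores stay fixed in the next two steps.
2. Visit the balls $B(l,r_s)$, $l\in\mathbb K$, in decreasing order of size. Mark a ball if it is disjoint from all balls already marked. Attach each survivor $j$ to the first marked ball that meets $B(j,r_s)$. Among the survivors attached to the same ball, keep only one of highest score, and reset its weight to the size of that ball.
3. Thin the remaining survivors at radius $r_s$, using the distances $S_{ij}$.

**Stopping Rule:** If $|\mathbb I|=1$ or $t\ge h^2\max_{i,j\in\mathbb I}S_{ij}^2/\lambda$, select a survivor with the largest $\bar X_i(t)$ and stop. Otherwise observe every survivor once more, increase $t$ by one, and return to **Screening**.

**Remark 1** The screening boundary is that of Zhong and Hong (2018), except that their constant is
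$$h_0^2=\frac{f\,[((k-1)/\alpha)^{2/f}-1]}{4(\delta-\lambda)}.$$
If $k$ is fixed, $\alpha\to0$, and $f\ge16\log(1/\alpha')$, then $h^2/h_0^2\to(\delta-\lambda)/(\delta-\lambda-\eta)$. In this limit, a small $\eta$ preserves their screening boundary and their common ending point up to a factor arbitrarily close to one. The checkpoints are additional opportunities to eliminate.

**Theorem 3** If Assumption 1 holds, Procedure 2 is $(\delta,\alpha)$-PAC for every $\Sigma$ and every $n_0\ge2$. On every sample path, for all $i\ne j$,

$$T_{ij}\le n_0+1+10^5\,\kappa\,\log k\,\log\Big(\frac{3k}{\alpha}\Big)\frac{S_{ij}^2}{\eta^2}. \tag{3}$$

The procedure also stops by round $\max\{n_0,\lceil h^2\max_{l,l'}S_{ll'}^2/\lambda\rceil\}$.

The PAC guarantee and the last sentence correspond to Theorem 3 of Zhong and Hong (2018). The improvement is (3), which involves no variance other than that of the pair itself.

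### 3.2 Efficiency for a Large Number of Alternatives

Consider the parameters

$$\lambda=\delta/2,\qquad\eta=\delta/4,\qquad n_0=1+\lceil16\log(1/\alpha')\rceil. \tag{4}$$

**Corollary 2** Under Assumption 1 and (4), there is an absolute constant $C$ such that, for every $\mu$ and $\Sigma$, with probability at least $1-\alpha/6$,
$$T_{ij}\le n_0+1+C\log k\,\log(k/\alpha)\,\frac{\sigma_{ij}^2}{\delta^2}\qquad\text{for all } i\ne j .$$
The coefficient $C\log k\log(k/\alpha)$ exceeds every attainable $K$ by at most an absolute constant factor when $\alpha\le(2k)^{-2}$. It does so by at most a factor $O(\log\log k)$ when $\alpha\le1/4$ and $k\ge k_0$.

*Proof.* Lemma 1 of Laurent and Massart (2000) implies that, for $x>0$, each of the events $\{\chi_f^2\le f-2\sqrt{fx}\}$ and $\{\chi_f^2\ge f+2\sqrt{fx}+2x\}$ has probability at most $e^{-x}$. Taking $x=f/16$ gives

$$\mathbb P(\chi_f^2\le f/2)\le\alpha',\qquad\mathbb P(\chi_f^2\ge2f)\le\alpha'. \tag{5}$$

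Hence $\kappa\le2$. Also, $S_{ij}^2\le2\sigma_{ij}^2$ for all pairs with probability at least $1-\alpha/6$. The first claim now follows from (3).

If $\alpha\le(2k)^{-2}$, then $z_\alpha-z_{1/(2k)}\ge z_\alpha-z_{\sqrt\alpha}$. The ratio $(z_\alpha-z_{\sqrt\alpha})/\sqrt{\log(1/\alpha)}$ is positive and continuous on $(0,1/16]$, and it tends to $\sqrt2-1$ at zero. It is therefore bounded below by a positive constant. Since $\log(k/\alpha)\le2\log(1/\alpha)$ in this range, Theorem 2(a) gives the second claim. If $(2k)^{-2}<\alpha\le1/4$, then $\log(k/\alpha)=O(\log k)$, and Theorem 2(b) gives the third. ∎

## 4 COMPARISON OF TOTAL SAMPLE SIZES

Pair-specific ending points also bound the total effort. For $2\le m\le k$, let

$$\varepsilon_m=\max_{J\subseteq\mathbb K,\ |J|=m}\ \min_{i,j\in J,\ i\ne j}S_{ij}.$$

**Proposition 1** Let $K_2=10^5\kappa\Lambda\log k$. On every sample path of Procedure 2,
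$$\sum_{i=1}^kN_i\le k(n_0+1)+\frac{K_2}{\eta^2}\Big(\varepsilon_2^2+\sum_{m=2}^k\varepsilon_m^2\Big).$$

*Proof.* The $m$ most sampled alternatives contain a pair at distance at most $\varepsilon_m$. By (3), the $m$th largest sample size is at most $n_0+1+K_2\varepsilon_m^2/\eta^2$. The two largest sample sizes are equal. Summing gives the bound. ∎

As an example, let $k\ge4$ be even and $\alpha\le1/4$, and let all means be equal. Divide the alternatives into two equal families. Let $\sigma_{ij}^2=\sigma^2$ between families and $\sigma_{ij}^2=\sigma^2/k$ within a family, where $\sigma^2\ge k\delta^2$. Use the parameters (4).

With probability at least $1-\alpha/6$, we have $\varepsilon_2^2\le2\sigma^2$ and $\varepsilon_m^2\le2\sigma^2/k$ for $m\ge3$. Procedure 2 then takes

$$O\big(\sigma^2\log k\,\log(k/\alpha)/\delta^2\big)$$

observations in total.

Now run the unknown-variance procedure of Zhong and Hong (2018), with the same $n_0$ and any $\lambda\in(0,\delta)$. The calculation in Step 1 of Appendix C, with their constant $h_0^2$, shows that each alternative is screened out with probability at most $\alpha$. By Markov's inequality, at least half of the alternatives reach the common ending point with probability at least $1-2\alpha$. That ending point is at least

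$$\frac{h_0^2}{\lambda}\max_{i,j}S_{ij}^2\ge\frac{2\log((k-1)/\alpha)}{\delta^2}\max_{i,j}S_{ij}^2 .$$

By (5), their procedure therefore takes at least $k\sigma^2\log((k-1)/\alpha)/(2\delta^2)$ observations with probability at least $1-3\alpha$. The saving is a factor of order at least $k/\log k$.

This is a comparison of orders, and we report no simulation experiments. The constant in (3) is large and has not been optimized. At practical problem sizes, the checkpoints will matter only if the pairwise variances differ by many orders of magnitude.

## 5 CONCLUSION

For jointly normal outputs with unknown covariances, the PAC guarantee does not require a common ending point. Each comparison can end at a time governed by its own variance, at a price of order $\log k$ over Paulson's ending points. In the worst case over covariances, that order is necessary when $\alpha\le(2k)^{-2}$.

Two gaps remain. For fixed $\alpha$ and large $k$, our bounds differ by a factor of order $\log\log k$. As $\alpha\to0$, we have the exact constant only for known nested covariances with $k$ a power of two. For general known covariances and such $k$, our bounds differ by a factor of 12.

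## A PROOF OF THEOREM 1

Say that a pair is *due* at the first checkpoint $s$ with $r_s\ge\sigma_{ij}$. The two alternatives cannot both survive that checkpoint. There, $r_s=\sigma_{ij}$ in the nested case and $r_s<2\sigma_{ij}$ otherwise. This proves the bounds on $T_{ij}$.

**The chain of successors.** Let $j_0=k$, and let $j_q$ be the successor of $j_{q-1}$, ending with $j_m=I$. If $m=0$, there is no loss. Otherwise let $s_q$ be the checkpoint at which $j_q$ replaces $j_{q-1}$, and write $\tau_q=t_{s_q}$.

A successor survives the checkpoint at which it takes over, so $s_1<\dots<s_m$. Survivors of a checkpoint are farther apart than its radius, so $s_q$ is the checkpoint at which the pair $(j_{q-1},j_q)$ is due. The sequence of alternatives therefore determines the times $\tau_q$.

Suppose $i$ replaces $j$. Let $w_i,w_j$ be their weights before the checkpoint, and $w_i'$ the weight of $i$ after it. Then $w_i'\ge w_i+w_j\ge2\sqrt{w_iw_j}$. Comparing scores gives

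$$\bar X_j-\bar X_i\le\frac{\delta}{4H}\log_2\frac{w_i}{w_j}\le\frac{\delta}{2H}\Big(\log_2\frac{w_i'}{w_j}-1\Big).$$

Weights never decrease and lie in $[1,k]$. The terms $\log_2(w_i'/w_j)$ along the chain thus sum to at most $H$, and

$$\mu_k-\mu_I\le\frac{\delta}{2H}(H-m)+E, \tag{6}$$

where

$$E=\sum_{q=1}^m\big[\bar X_{j_q}(\tau_q)-\bar X_{j_{q-1}}(\tau_q)-\mu_{j_q}+\mu_{j_{q-1}}\big].$$

**The variance for a fixed chain.** Fix a sequence $j_0=k,j_1,\dots,j_m$ whose consecutive pairs are due at strictly increasing checkpoints. Define $E$ from the full array of observations, whether or not the procedure takes them. Then $E$ is centered normal. We claim that

$$\mathrm{Var}(E)\le m\delta^2/K_1. \tag{7}$$

Put $U_q=X_{j_q,1}-X_{j_{q-1},1}$. For $q\le q'$, the covariance of terms $q$ and $q'$ of $E$ is $\mathrm{Cov}(U_q,U_{q'})/\tau_{q'}$.

If $\Sigma$ is not nested, this covariance is at most

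$$r_{s_q}r_{s_{q'}}/\tau_{q'}\le2^{-(q'-q)}\delta^2/(3K_1).$$

Since $\sum_{a\in\mathbb Z}2^{-|a|}=3$, summing over both indices gives (7).

If $\Sigma$ is nested, set $1/\tau_{m+1}=0$ and write $1/\tau_{q'}=\sum_{a=q'}^m(1/\tau_a-1/\tau_{a+1})$. Then

$$\mathrm{Var}(E)=\sum_{a=1}^m\Big(\frac1{\tau_a}-\frac1{\tau_{a+1}}\Big)\mathrm{Var}(U_1+\dots+U_a)\le\sum_{a=1}^m\frac{\sigma_{j_0j_a}^2}{\tau_a}.$$

Nestedness gives $\sigma_{j_0j_a}\le r_{s_a}$, and (7) follows again.

**The union bound.** By (6), a loss above $\delta$ requires $E>\frac\delta2(1+m/H)$. For a fixed chain, (7) bounds the probability of this event by

$$\exp\Big(-\frac{K_1}{2H}\cdot\frac{(1+m/H)^2}{4m/H}\Big)\le\exp\Big(-\frac{K_1}{2H}\max\Big\{1,\frac{m}{4H}\Big\}\Big)\le\alpha(2k)^{-m}.$$

There are at most $k^m$ chains of length $m$. The probability of a loss above $\delta$ is therefore at most $\sum_{m\ge1}\alpha2^{-m}=\alpha$. ∎

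## B PROOF OF THEOREM 2

In this appendix the labels of the alternatives do not indicate their ranks. Let $K$ be attainable with additive constant $n$. Fix integers $b\ge2$ and $D\ge1$ with $b^D\le k$, a number $g>\delta/D$, and a large number $R$.

**The covariance.** Take a complete $b$-ary tree with leaves at height 0 and root at height $D$. Assign the alternatives to leaves so that each leaf receives at least one. An alternative is *below* a node if its leaf is that node or a descendant of it. Let

$$X_{i,\ell}=\mu_i+\epsilon_{i,\ell}+\sum_{u:\ i\text{ below }u}Y_{u,\ell}.$$

All noise terms are independent and centered normal. Each $\epsilon_{i,\ell}$ has variance 1, and $Y_{u,\ell}$ has variance $R^{d+1}$ when $u$ has height $d$.

If the lowest node above both $i$ and $j$ has height $d$, then $\sigma_{ij}^2=2(1+R+\dots+R^d)$. Hence $\Sigma$ is nested. Take a procedure satisfying (2), let $A$ be the event in (2), and write $\mathbb P_0$ for the law with $\mu=0$. For $1\le d\le D$, put

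$$t_d=\big\lfloor n+2K(1+R+\dots+R^d)/\delta^2\big\rfloor .$$

Then $t_d/R^d\to2K/\delta^2$ as $R\to\infty$.

**Neglected leaves.** At each internal node, choose a most sampled alternative below it, preferring $I$ in a tie. Call the child containing that alternative *favored*. On $A$, an alternative below an unfavored child of a node of height $d$ is observed at most $t_d$ times. The selected alternative lies below the favored child of the root.

For a leaf $l$, let $u_0=l,u_1,\dots,u_D$ be its path to the root. Call $l$ *neglected* if none of $u_0,\dots,u_{D-1}$ is favored. Let $E_l$ be the event that $A$ occurs and $l$ is neglected.

Consider the mean vector

$$\mu_i^l=g\sum_{d=1}^D\mathbf 1\{i\text{ below }u_{d-1}\}.$$

Its maximum is $gD>\delta$, while $\mu_I^l=0$ on $E_l$. The PAC guarantee gives $\mathbb P_{\mu^l}(E_l)\le\alpha$.

Let $\mathbb Q_l$ be the law of the run when the $d$th term of this mean vector is present only in rounds $\ell\le t_d$. Couple the runs under $\mathbb P_{\mu^l}$ and $\mathbb Q_l$ through the same noise and randomization. They agree until, for some $d$, an alternative below $u_{d-1}$ is observed after round $t_d$. If this happens, $E_l$ fails in both runs. Therefore

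$$\mathbb Q_l(E_l)=\mathbb P_{\mu^l}(E_l)\le\alpha. \tag{8}$$

**Part (a).** Take $b=2$ and $D=\lfloor\log_2k\rfloor$. Exactly one leaf is neglected, so some $l$ has $\mathbb P_0(E_l)\ge2^{-D-1}\ge1/(2k)$.

We obtain $\mathbb Q_l$ from $\mathbb P_0$ by shifting the node variables. For each $d$ and each round $\ell\le t_d$, add $g/2$ at $u_{d-1}$, add $-g/2$ at its sibling, and add $g/2$ at their parent $u_d$. The net effect is $g$ below $u_{d-1}$ and zero elsewhere, as required.

Let $\rho$ be the Euclidean norm of the total shift, with each coordinate divided by its standard deviation. The shifts of the two children use disjoint coordinates for different $d$, and their squared norms sum to

$$\sum_{d=1}^D\frac{g^2t_d}{2R^d}\longrightarrow\frac{DKg^2}{\delta^2}.$$

The $d$th parent shift has squared norm $g^2t_d/(4R^{d+1})\to0$. By the triangle inequality, $\rho\to g\sqrt{DK}/\delta$, and $\rho$ is the same for every $l$.

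The Neyman–Pearson lemma for a normal shift and (8) give

$$\alpha\ge\mathbb Q_l(E_l)\ge\Phi\big(-z_{1/(2k)}-\rho\big),$$

where $\Phi$ is the standard normal distribution function. Thus $\rho\ge z_\alpha-z_{1/(2k)}$. Letting $R\to\infty$ and then $g\downar\delta/D$ proves (a).

**Part (b).** For large $k$, take $b=\lceil\log k\rceil^5$ and $D=\lfloor\log k/\log b\rfloor$. Suppose that $K<\frac14D^2\log b$.

For a node $u$ of height $d-1$, where $1\le d\le D$, let $\xi_u$ be the likelihood ratio for shifting each of $Y_{u,1},\dots,Y_{u,t_d}$ by $g$. Under $\mathbb P_0$, the $\xi_u$ are independent with mean one. For $g$ close enough to $\delta/D$ and $R$ large enough,

$$\mathbb E_0\xi_u^2=\exp(g^2t_d/R^d)\le\sqrt b .$$

Shifting the nodes $u_0,\dots,u_{D-1}$ in this way also produces $\mathbb Q_l$. Writing $L_l=\xi_{u_0}\cdots\xi_{u_{D-1}}$, we obtain from (8) that

$$\alpha\ge\mathbb E_0\Big[\mathbf 1_A\,b^{-D}\sum_{l\text{ neglected}}L_l\Big]. \tag{9}$$

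Set $W_u=1$ at leaves and $W_u=b^{-1}\sum_c\xi_cW_c$ at internal nodes, where $c$ ranges over the children of $u$. Then $\mathbb E_0W_u=1$ and $W_{\rm root}=b^{-D}\sum_lL_l$. By independence,

$$\mathrm{Var}_0(W_u)\le b^{-1/2}\,\mathbb E_0W_c^2 .$$

Since $b\ge4$, induction gives $\mathbb E_0W_u^2\le2$ and $\mathrm{Var}_0(W_u)\le2b^{-1/2}$. Hence

$$\mathbb E_0[\mathbf 1_AW_{\rm root}]\ge\tfrac12-\sqrt2\,b^{-1/4}.$$

Every leaf that is not neglected lies below the favored child of some node $u$. If $u$ has height $d$, the leaves below that child contribute to $W_{\rm root}$ at most

$$b^{-(D-d)}\Big(\prod_{u'}\xi_{u'}\Big)\,b^{-1}\max_c\xi_cW_c .$$

Here $u'$ runs over the path from $u$ to the root, excluding the root. The product has mean one and is independent of the maximum. Moreover,

$$b^{-1}\,\mathbb E_0\max_c\xi_cW_c\le b^{-1}\Big(\sum_c\mathbb E_0[\xi_c^2W_c^2]\Big)^{1/2}\le\sqrt2\,b^{-1/4}.$$

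There are $b^{D-d}$ nodes of height $d$. Summing over all internal nodes and using (9) yields

$$\alpha\ge\tfrac12-\sqrt2\,(D+1)\,b^{-1/4}.$$

The right side exceeds $1/4$ for large $k$, a contradiction. Therefore

$$K\ge\tfrac14D^2\log b=(1+o(1))\frac{(\log k)^2}{20\log\log k},$$

which proves (b). ∎

## C PROOF OF THEOREM 3

We first prove (3). Let $s$ be the first index with $r_s\ge S_{ij}$. Thinning gives $T_{ij}\le t_s$. If $s=0$, then $t_s=n_0+1$. Otherwise $r_s<12S_{ij}$, and

$$t_s-n_0\le\frac{144}{143}\cdot\frac{r_s^2}{r_0^2}\le146\cdot625\,\kappa\Lambda\log k\,\frac{S_{ij}^2}{\eta^2}.$$

This gives (3). The bound on the last round follows from the stopping rule.

For the PAC guarantee we use Ville's inequality: a nonnegative supermartingale starting at one ever reaches $x$ with probability at most $1/x$.

**Step 1: Variance estimates and screening.** Let $\mathcal E_1$ be the event that $\sigma_{ij}^2\le\kappa S_{ij}^2$ for all pairs. Put $\zeta=\delta-\lambda-\eta$. Let $\mathcal E_2$ be the event that, for all ordered pairs and all $t\ge n_0$,

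$$t\,(\bar X_i(t)-\bar X_j(t)-\mu_i+\mu_j)\le h^2S_{ij}^2+\zeta t. \tag{10}$$

Both events refer to the full array of observations. Pairs with $\sigma_{ij}=0$ satisfy both conditions almost surely.

For the other pairs, $fS_{ij}^2/\sigma_{ij}^2$ has the $\chi_f^2$ distribution. Hence $\mathbb P(\mathcal E_1^c)\le\alpha/3$.

By normality, $S_{ij}^2$ is independent of the process on the left of (10) for $t\ge n_0$. Applying Ville's inequality to the exponential martingale of that process shows that a given ordered pair violates (10) with probability at most

$$\mathbb E\exp(-2\zeta h^2S_{ij}^2/\sigma_{ij}^2)=(1+4\zeta h^2/f)^{-f/2}=\alpha'.$$

Hence $\mathbb P(\mathcal E_2^c)\le\alpha/3$.

On $\mathcal E_2$, if $i$ screens out $j$, then $\mu_i-\mu_j>\eta$. So no alternative within $\eta$ of the best is screened out.

**Step 2: A representative of the best.** Call rounds $t_{s-1}+1,\dots,t_s$ *block $s$*. Set $j_0=k$. If $j_s$ takes part in checkpoint $s$, consider the alternative kept for the marked ball to which $j_s$ is attached. Let $j_{s+1}$ be that alternative if it survives thinning, and its successor otherwise. Put

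$$\Delta_s=\mu_{j_s}-\mu_{j_{s+1}}.$$

If $j_s$ is screened out or the procedure stops before checkpoint $s$, end the sequence and put $\Delta_{s'}=0$ for all $s'\ge s$.

A survivor lies within $2r_s$ of the center of its marked ball. Two survivors attached to the same ball are thus within $4r_s$ of each other, and thinning adds at most $r_s$. Consequently,

$$S_{j_sj_{s+1}}\le5r_s,\qquad S_{kj_s}\le5\sum_{s'<s}r_{s'}\le\tfrac5{11}r_s. \tag{11}$$

The score of $j_{s+1}$ at checkpoint $s$ is at least that of $j_s$.

**Step 3: Weights near the representative.** Define $m_0=1$ and $m_s=|B(k,r_s/22)|$ for $s\ge1$. This sequence is nondecreasing, is bounded by $k$, and is determined by the first stage.

Suppose $j_s$ is alive at the start of block $s$. Let $\mathcal C_s$ be the set of other survivors at that time within distance $5r_s$ of it. We claim that the weights at that time satisfy

$$w_{j_s}\ge m_s,\qquad w_{j_s}+\sum_{i\in\mathcal C_s}w_i\le m_{s+2}. \tag{12}$$

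The first inequality is immediate for $s=0$. At checkpoint $s$, the first marked ball meeting $B(j_s,r_s)$ is visited no later than $B(j_s,r_s)$, so it is at least as large. The new weight of $j_{s+1}$ includes the size of this marked ball. By (11), that weight is at least

$$|B(j_s,r_s)|\ge|B(k,\tfrac6{11}r_s)|=m_{s+1}.$$

For the second inequality, note that after checkpoint $s-1$ each weight $w_i$ is the size of a union $G_i$ of marked balls. The sets $G_i$ of different survivors are disjoint.

Each of these marked balls lies within $3r_{s-1}$ of the alternative kept for it, and that alternative lies within $r_{s-1}$ of $i$. Hence $G_i\subseteq B(i,4r_{s-1})=B(i,r_s/3)$. For $s=0$, the sets $G_i=\{i\}$ are likewise disjoint and contained in $B(i,r_0/3)$.

By (11), the sets $G_i$ for $i\in\mathcal C_s\cup\{j_s\}$ lie within distance

$$(\tfrac5{11}+5+\tfrac13)\,r_s<6r_s<r_{s+2}/22$$

of alternative $k$. This proves (12).

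**Step 4: The loss at one checkpoint.** Let $\mathcal F_s$ be generated by the full observation vectors through round $t_{s-1}$. Set

$$\theta=7\Lambda/\eta,\qquad p=\Lambda/\log k\ge1 .$$

The score of $i$ is then $Y_i+(p/\theta)\log w_i$.

Condition on $\mathcal F_s$. Assume that $\mathcal E_1$ holds and that $j=j_s$ is alive. The set $\mathcal C_s$ and the weights are now fixed. For $i\in\mathcal C_s$, define

$$Z_i=Y_i-Y_j-\mu_i+\mu_j$$

from the full array in block $s$. This variable is conditionally centered normal, with

$$\mathrm{Var}(Z_i\mid\mathcal F_s)\le\frac{25\kappa r_s^2}{144^s}=\frac{\eta^2}{25\Lambda\log k}.$$

Hence $\mathbb E[e^{\theta Z_i}\mid\mathcal F_s]\le e^{49p/50}\le e^p$.

Either $\Delta_s=0$, or $j_{s+1}=i$ for some $i\in\mathcal C_s$. In the latter case, comparing scores gives $\theta\Delta_s\le\theta Z_i+p\log(w_i/w_j)$. Whatever screening occurs during the block, we therefore have

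$$e^{\theta\Delta_s}\le1+\sum_{i\in\mathcal C_s}(w_i/w_j)^p\,e^{\theta Z_i}.$$

Put $x=\sum_{i\in\mathcal C_s}w_i/w_j$. Using $p\ge1$ and then (12),

$$\mathbb E[e^{\theta\Delta_s}\mid\mathcal F_s]\le1+(ex)^p\le(1+ex)^p\le(1+x)^{3p}\le\Big(\frac{m_{s+2}}{m_s}\Big)^{3p}. \tag{13}$$

If the sequence of representatives has already ended, the final bound in (13) holds trivially.

**Step 5: The total loss.** The event $\mathcal E_1$ and the numbers $m_s$ are $\mathcal F_0$-measurable. On $\mathcal E_1$, (13) shows that

$$M_s=\prod_{s'<s}e^{\theta\Delta_{s'}}\Big(\frac{m_{s'}}{m_{s'+2}}\Big)^{3p}$$

is a nonnegative supermartingale with $M_0=1$. The ball sizes telescope, so that $\prod_{s'<s}m_{s'+2}/m_{s'}\le k^2$.

Let $\mathcal E_3$ be the event that $\sum_{s'<s}\Delta_{s'}\le\eta$ for every $s$. Ville's inequality gives

$$\mathbb P(\mathcal E_1\cap\mathcal E_3^c)\le e^{-\theta\eta}k^{6p}=e^{-\Lambda}\le\alpha/3 .$$

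Thus $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $1-\alpha$.

On this event every representative is within $\eta$ of the best, so by Step 1 none is screened out. Some representative $j$ is therefore alive when the procedure stops. If it is the only survivor, it is selected.

Otherwise, $t\ge h^2S_{Ij}^2/\lambda$ and $\bar X_I(t)\ge\bar X_j(t)$. Then (10) gives $\mu_j-\mu_I\le\lambda+\zeta=\delta-\eta$. In both cases $\mu_k-\mu_I\le\delta$. ∎
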